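# Near-Optimal Trade-off Between Time and Collisions for Counting Users in an Infrastructure-Less Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— An unknown number $N$ of synchronized users start on distinct, uniformly random channels out of $K$. Each observes only its own collisions, and all must learn $N$ within $T$ slots. For $2^{\sqrt{\log K\log\log K}}\le T\le K$, we show that the least expected number of collisions per user, for the worst $N$, is $\log K/\log T$ up to an additive constant. For shorter durations, down to order $\log K(\log\log K)^3$, we determine it up to a factor $1+o(1)$. The algorithm is deterministic, is correct for all distinct starting channels, and needs no idle slots or spare channels. Its main step is a hopping pattern in which a whole group collides once and every member learns a new digit of $N$. Algorithms restricted to one-way signalling need asymptotically at least twice as many collisions when the optimum is unbounded.**

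***Index Terms*— Infrastructure-less network, multi-player bandit, user estimation, collisions, lower bound.**

## I. Introduction

Users who share a band without a controller often need to know their own number $N$, for instance to confine themselves to the $N$ best of $K$ channels. Without sensing hardware, their only evidence is collisions, and each collision wastes a packet. Kumar *et al.* [1] designed a learning algorithm to keep this waste small. It first places the users on distinct channels and then counts them in a User Estimation (UE) phase of $K(K-1)$ slots, in which each user collides with all the others. We ask how far the duration and the collisions of this phase can be reduced together.

Musical Chairs [2] estimates $N$ from the collision rate under random hopping, and [3] counts collisions with sequentially hopping users. The fastest exact routine we know of is that of SIC-MMAB [4], which takes $2K$ slots and $N-1$ collisions per user; see also the survey [5]. Recent work on initialization [6] treats the error exponent of symmetry breaking for a fixed number of users. Chang *et al.* [7] study time and energy for approximate counting and census on a single channel. There, messages are unbounded and every active slot is charged, whereas here feedback is one bit and only collisions are charged. We know of no earlier trade-off between time and collisions for exact counting.

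A user who collides $c$ times in $T$ slots learns at most $c\log(eT/c)$ bits. We show that this elementary limit can be approached by all users at once. For any base $B$ with $(\log\log K)^3\le B\le K$, our algorithm lasts $O(B\log_BK)$ slots. From uniformly random distinct channels, with high probability, no user suffers more than $\log_BN+O(1+\log_B\log K)$ collisions. Arbitrary distinct channels cost $O(\log(1+\log_BN))$ more.

The difficulty is the leading coefficient 1. Sending a digit to a listener costs two collisions, one at each end. A sender cannot share this cost among listeners waiting on one channel, because they would collide with each other. We therefore dispense with senders for almost all digits. Each user receives one coded digit of $N$, and the users recover the others by colliding in groups.

Several ingredients are known. Signalling by deliberate collisions is used in [4], coding by the time of a pulse in [8], and sharing work within a group of devices in [7]. Scans are a standard parallel primitive [9]. Linear hopping patterns, any two of which meet once, are used to spread interference in cellular systems [10]. We choose such patterns so that they all meet at the same point, and that point carries the data.

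## II. Network Model

There are $K\ge16$ channels $0,\dots,K-1$ and $N\in\{1,\dots,K\}$ users. The users know $K$, share a slot clock and run the same program. In each slot, every user transmits on one channel and learns whether another user chose it too. If so, that user suffers one *collision*. Any observed channel throughputs are drawn independently of $N$ and of the users' starting channels and random choices. Logarithms are binary unless indicated.

A *UE algorithm* starts with the users on distinct channels, each knowing only its own. We call this the *placement*. After a fixed number $T$ of slots, each user outputs an estimate of $N$.

The placement is *uniform* if it is a uniformly random assignment of distinct channels. The first phase of [1] produces a uniform placement, conditionally on its success. Indeed, in the frame that rotates with sequential hopping, settled users stand still and the others choose uniformly, so the process is invariant under permutations of the channels.

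Let $c^*(K,T)$ be the infimum of all $c$ for which some UE algorithm of duration $T$ has the following property. For every $N$, under uniform placement, each user errs with probability at most $1/\log K$ and suffers at most $c$ collisions in expectation.

## III. Proposed Algorithm

The algorithm has three phases. The Arrangement (AR) phase gathers users into teams. The Residue Computation (RC) phase stores the digits of $N$ in each team, divided among its members. The Concurrent Hopping (CH) phase gives every digit to every user.

Fix $B$ with $(\log\log K)^3\le B\le K$. Let $q$ be the power of two in $[64B,128B)$, so $q\ge512$. Identify $\{0,\dots,q-1\}$ with the field $\mathbb F_q$ by a fixed bijection. Let $a$ be the least positive integer with

$$Q:=q^a\ge512\log K.$$

Then $a\le2+\log_B\log K$. Put $\Lambda=\lceil\log K\rceil$. All implied constants are absolute. A user with no instruction for a slot transmits on its current channel.

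We first describe a subroutine. Take a commonly known list of at most $K$ channels, with positions numbered from 0. Some positions hold one user each, and no other user visits the list. A *level-$\ell$ interval* is $[j2^\ell,(j+1)2^\ell)$, where $0\le\ell\le\Lambda$. It is *occupied* if some user starts in it, and a *fork* if both of its halves are occupied.

A *tree computation* has two passes.

- *Upward.* Each user supplies the value of its level-0 interval. The value of a fork is a prescribed function of the values of its halves. Any other occupied interval inherits the value of its occupied half.
- *Downward.* The root $[0,2^\Lambda)$ gets a message computed from its value. A fork computes messages for its halves from its own message, its level and their values. Any other occupied interval passes its message on.

Each user must learn the message of its level-0 interval. The computation has *width* $s\ge1$ if all values and messages have $O(s\log q)$ bits.

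*Lemma 1:* A tree computation of width $s$ can be performed in $O(s\sqrt q\log K)$ slots with $O(s)$ collisions per user. It uses only channels of the list and returns the users to their starting positions.

*Proof:* Write data in base $d=\lceil\sqrt q\rceil$. To send digit $j$, a user visits the receiver's channel in slot $j$ of a window of $d$ slots. Sending a value or message thus takes $O(sd)$ slots and costs both parties $O(s)$ collisions.

The upward pass maintains the following invariant in every occupied interval of the current level, with left end $u$. Its users are on distinct positions inside it. One of them, the *head*, is at $u$ and knows the interval's value and whether it is alone. If it is not alone, another user, the *spare*, is at $u+1$. The rest are *retired*.

Consider an interval of the next level, with left end $u$ and midpoint $v$. For one slot, the head of the right half, if there is one, transmits at $u$. A collision occurs exactly when the interval is a fork, and it involves only the two heads. If there is no collision, the head moves to $u$. Otherwise, the heads exchange their values and whether they are alone, and proceed as follows.

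1. If both are alone, the left one remains head and the right one becomes the spare.
2. If exactly one is alone, it becomes the head at $u$, and the other retires at $v$.
3. If neither is alone, the right head sends both values to its spare at $v+1$. That spare is thereby promoted to head and moves to $u$. The old heads retire at $v$ and $v+1$.

At the end of every level, each unpromoted spare moves to position $u+1$ of its current interval. This requires no communication. The invariant is preserved in each case. Every destination is at most a position already in use, so it belongs to the list.

A user takes part in at most three forks: once while alone, once on promotion, and once on retirement. It suffers no collision at any other level.

For the downward pass, the users undo their moves one level at a time. At a fork, the user who became its head knows both values and, by induction, the fork's message. Once the move is undone, it gives the two new messages to the former heads at $u$ and $v$. At a non-fork, the head did not change and nothing is sent.

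In both passes, reserve at each level a separate transfer window for each ordered pair among $u,v,v+1$. Different intervals operate in parallel. This gives the stated duration. ∎

We use three instances of Lemma 1.

- *Scan.* The values lie in a monoid and are multiplied at forks. Messages carry the products of everything to the left and to the right. Each user learns these two products, and hence the total. Examples are modular addition, capped addition and OR.
- *Rough count.* Each user supplies 1. A fork adds the two values and rounds up to a power of $1+1/\Lambda$, storing only the exponent. All users learn the same $\tilde N\in[N,3N]$. The exponents are $O(\Lambda^2)$, so the width is $a$.
- *Gaps.* A level-$\ell$ fork sends $\ell-1$ to its left half and forwards its own message to its right half. A user at $x$ whose next user is at $x'$ learns the largest $\gamma$ such that $(x,x']$ contains a multiple of $2^\gamma$. This multiple is the midpoint of the fork separating them. The width is $a$.

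### A. AR Phase

The users run the rough count and let $g$ be the least integer with $(Q/2)^g>\tilde N$. If $g\le12$, one scan modulo $Q^{12}$, of width $a$, reveals $N$ and the algorithm stops. From now on assume $g\ge13$, and set

$$h=ag,\qquad k=\lceil\log h\rceil,\qquad m=Qq^k.$$

Minimality of $g$ gives $(Q/2)^{g-1}\le3N$. Since $Q/2\ge(q/2)^a$,

$$h\le a+\frac{\log(3N)}{\log(q/2)}\le\log_BN+a+1.\tag{1}$$

Using $g\ge13$, $K\ge16$ and $a\le\log(Q/2)$, we also get

$$g\le\frac{2\log K}{\log(Q/2)}\le\frac{Q}{256\log(Q/2)},\qquad h\le\frac Q{256}.\tag{2}$$

Finally, $Q\ge2^9$ and $q^k\le Q^{1+\lceil\log g\rceil}$, so

$$N\ge Q^{8(g-1)/9-1}\ge Q^{\lceil\log g\rceil+5}\ge Q^3m.\tag{3}$$

A *row* consists of $Q$ consecutive channels starting at a multiple of $Q$. A *block* consists of $m$ consecutive channels starting at a multiple of $m$. An *arrangement* puts the users on distinct channels and designates some rows as *teams* and some blocks as *grids*, all inside the band, such that:

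- **(A1)** In each team, the occupied channels form an initial segment of size at least $Q/24$. Every row of a grid is a team.
- **(A2)** Each user knows whether it is in a team or a grid, the size of its team, and the number $E$ of users outside teams.
- **(A3)** The users outside grids lie in a commonly known set $X$ of at most $m$ channels, disjoint from the grids. Each pair $(j,x)$ with $0\le j<h$ and $x\in X$ is assigned to a different grid user, its *helper*, who knows the assignment.

*Lemma 2:* From any placement, an arrangement is reached in $O((a+k)\sqrt q\log K)$ slots with $O(a+k)$ collisions per user. Under uniform placement, with probability at least $1-K^{-5}$, the AR phase costs every user only $O(a)$ collisions.

*Proof:* Let $L=\max\{Q,\lfloor QK/(2\tilde N)\rfloor\}$ and $n=\lfloor K/L\rfloor$. Divide the band into *full segments* $[iL,(i+1)L)$, $0\le i<n$, and a remainder, numbered $n$. Call the placement *even* if every segment has at most $Q$ users and every full segment has at least $Q/24$.

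*Testing evenness.* A scan in each segment gives its users its size and their ranks in it, counted from 0 and capped at $Q+1$.

Two more slots detect empty segments. In slot $i\bmod2$, the first users of full segments $i$ and $i+1$ transmit on channel $(i+1)L$. Each learns whether the other exists. If some full segments are empty and others are not, some user notices. If all are empty, the remainder has $N>Q$ users, and they notice.

A scan over the band now announces whether the placement is even, together with the capped size of the remainder. These scans have width $a$.

*Even placements.* The user of rank $r$ in segment $i$ moves to channel $iQ+r$, which is at most its starting channel. Rows $0,\dots,n-1$ are the teams, and $E$ is the size of the remainder. The first $\lfloor n/q^k\rfloor$ blocks are the grids, and $X$ is the part of the next block inside the band.

By (3), the grids contain at least $n-q^k\ge N/Q-1-q^k\ge hm$ rows. The helper for $j$ and the $i$th channel of $X$ is the first user of row $jm+i$.

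*Other placements.* Order the users by starting channel. Scans of width $a+k$ tell each user its rank modulo $m$, its rank capped at $hm$, the number of users to its right capped at $m$, and $E=N\bmod m$. The last $E$ users move, in order, to the last $E$ channels, which form $X$. The others form *clusters* of $m$ consecutive users.

Suppose a cluster has first channel $x_-$ and last channel $x_+$, and let $J$ be the set of integers in $(x_-,x_++1]$. Different clusters have disjoint sets $J$. Let $\gamma$ be largest such that $J$ contains a multiple $y$ of $2^\gamma$. Since $|J|\ge m$ and $m$ is a power of two, $m$ divides $y$.

The members learn $\gamma$ as follows. Each member except the last takes its output from the gap computation. The last takes the exponent of 2 in $x_++1$. Then $\gamma$ is the maximum of these numbers over the cluster. Two running maxima, one in each direction and restarted at cluster boundaries, deliver it to all members. These are scans of width $a$, because the maps $t\mapsto\max(t,b)$ and $t\mapsto b$ are closed under composition.

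The integers $y\pm2^\gamma$ are multiples of $2^{\gamma+1}$, so they lie outside $J$. Hence a member at $x$ identifies $y$ as the unique odd multiple of $2^\gamma$ at distance less than $2^\gamma$ from $x+1$. The cluster moves, in order, onto $[y-m,y)$, which becomes a grid of full teams. These blocks are distinct, and they avoid $X$ because $y-1\le x_+<K-E$. The helper for $j$ and the $i$th channel of $X$ is the user of rank $jm+i$, who belongs to a cluster by (3).

*Probability of evenness.* Fix a value of $L$ that can arise from some $\tilde N\in[N,3N]$. There are at most $K$ such values. The size of a full segment is hypergeometric with mean $\mu=LN/K\ge Q/12$.

By [11, Thm. 4], the moment generating function of a hypergeometric variable is at most that of the corresponding binomial, so the Chernoff bounds apply. The size is therefore below $Q/24$ with probability at most $e^{-\mu/8}\le e^{-Q/96}$. If $L=Q$, no segment can exceed $Q$ users. Otherwise $\mu\le Q/2$, and a given segment exceeds $Q$ with probability at most $e^{-Q/6}$. A union bound over $L$ and the segments gives failure probability at most $K^2e^{-Q/96}\le K^{-5}$. ∎

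### B. RC Phase

For $x\ge21$, there are more than $3x/(5\ln x)$ primes in $(x,2x]$ [12, Cor. 3]. By (2), we may let $p_0,\dots,p_{g-1}$ be the first $g$ primes in $(Q/2,Q]$. Write each residue $N\bmod p_j$ with $a$ digits in base $q$, and concatenate the digits into

$$w\in\mathbb F_q^h.$$

Since $\prod_jp_j>\tilde N\ge N$, the Chinese remainder theorem shows that $w$ determines $N$.

*Lemma 3:* Suppose each team is assigned a linear form on $\mathbb F_q^h$, known to its members. They can all learn its value at $w$ in $O(a\sqrt q\log K)$ slots, with $O(a)$ collisions per user.

*Proof:* Column $j$ is the list of channels congruent to $j$ modulo $Q$. By (A1) and (2), every team has exactly one member in each column $j<g$.

In these columns, in parallel, run a scan with addition modulo $p_j$. Team members supply their team's size, and other users supply 0. Adding $E$ to the total gives $N\bmod p_j$.

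Member $j$ of each team now knows its $a$ coordinates of $w$ and computes their contribution to the linear form. A scan inside each team adds these contributions in $\mathbb F_q$. ∎

### C. CH Phase

The basic step uses $q$ channels labelled by $\mathbb F_q$. The user on channel $\lambda$, if there is one, knows $\alpha+\lambda\beta$, where $\alpha,\beta\in\mathbb F_q$ are common unknowns.

**Subroutine 1** Concurrent hopping

```
1: Input: own channel λ, and y = α + λβ
2: for each t in F_q, in a fixed order, do
3:     Transmit on channel y − λt
4:     if collision then set β = t and α = y − λt
5: end for
6: Return to channel λ and output (α, β)
```

*Lemma 4:* If at least two of the $q$ channels are occupied, every user in Subroutine 1 suffers exactly one collision and learns $(\alpha,\beta)$.

*Proof:* In slot $t$, user $\lambda$ is on channel $\alpha+\lambda(\beta-t)$. For $t\ne\beta$, these channels are distinct. For $t=\beta$, they all equal $\alpha$. ∎

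No free channel is needed, and every participant gains a digit. However, the participants now hold the same two digits, so they cannot simply repeat the step. We regroup them so that their knowledge doubles at each stage.

Label the rows of each grid by $z\in\mathbb F_q^k$. Put $h_k=h$ and $h_{i-1}=\lceil h_i/2\rceil$, so that $h_0=1$. Define $w_i(z)\in\mathbb F_q^{h_i}$ downward from $w_k(z)=w$. Split $w_i(z)=(\boldsymbol\alpha,\boldsymbol\beta)$, where $\boldsymbol\alpha$ has length $h_{i-1}$, and set

$$w_{i-1}(z)=\boldsymbol\alpha+z_i\boldsymbol\beta,\tag{4}$$

padding $\boldsymbol\beta$ with a zero if necessary. This is the usual encoding of a product of two-dimensional Reed–Solomon codes.

The vector $w_i(z)$ depends on $z$ only through $z_{i+1},\dots,z_k$. The digit $w_0(z)$ is a linear form in $w$, and it is the form assigned to row $z$ in the RC phase. Teams outside grids use the zero form.

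*Lemma 5:* If every user in row $z$ of a grid knows $w_0(z)$, all users can learn $w$ in fewer than $2hq$ slots, with at most $h$ collisions each.

*Proof:* Label a grid channel by $(z,r,\rho)$ if it has offset $rQ/q+\rho$ in row $z$, where $0\le r<q$ and $0\le\rho<Q/q$. Since $2Q/q\le Q/24$, all channels with $r\in\{0,1\}$ are occupied.

Each grid user first moves from $(z,r,\rho)$ to $(z,r+z_1+\dots+z_k,\rho)$, with addition in $\mathbb F_q$. This permutes each row. A *line in direction $i$* consists of the $q$ channels obtained by varying $z_i$ alone. Along such a line, the original coordinate $r$ takes every value, including 0 and 1. Thus every line now contains at least two users.

For $i=1,\dots,k$, suppose every grid user knows $w_{i-1}(z)$. The users on a line in direction $i$ have the same vector $w_i(z)=(\boldsymbol\alpha,\boldsymbol\beta)$ and distinct labels $\lambda=z_i$. By (4), they can run Subroutine 1 once for each of the $h_i-h_{i-1}$ coordinates of $\boldsymbol\beta$. If $h_i$ is odd, they already know the last coordinate of $\boldsymbol\alpha$. They therefore learn $w_i(z)$.

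Lines in one direction are disjoint and operate in parallel. After stage $k$, each grid user knows $w$, having spent

$$\sum_{i=1}^k(h_i-h_{i-1})=h-1$$

collisions in $(h-1)q$ slots.

Finally, use $h$ windows of $q$ slots. In window $j$, the helper for $(j,x)$ visits channel $x$ in the slot given by digit $j$ of $w$. Each user outside the grids learns $w$ with $h$ collisions. Each helper suffers at most one further collision. ∎

*Theorem 1:* Let $K\ge16$ and $(\log\log K)^3\le B\le K$. There is a deterministic UE algorithm of duration $O(B\log_BK)$ in which every user outputs $N$, for every $N\le K$ and every placement. Each user suffers at most

$$\log_BN+O\big(1+\log_B\log K+\log(1+\log_BN)\big)\tag{5}$$

collisions. Under uniform placement, with probability at least $1-K^{-5}$, no user suffers more than

$$\log_BN+O(1+\log_B\log K).\tag{6}$$

*Proof:* Run the three phases. All users know $\tilde N$ and whether the placement is even, so they agree on the schedule. Correctness follows from Lemmas 2, 3 and 5.

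Each user suffers at most $h+O(a+k)$ collisions, and at most $h+O(a)$ if the placement is even. The early stop costs $O(a)$. Now (1) gives (5) and (6).

Since $a+k=O(\log\log K)=O(B^{1/3})$, the tree computations take $O(B^{5/6}\log K)=O(B\log_BK)$ slots. The CH phase takes $O(hq)=O(B\log_BK)$ slots. The users then return to their starting channels and remain there until a fixed deadline. ∎

The converse is a standard application of Fano's inequality. We also state it for *one-way* algorithms, modelled on the communication phases of [4]. In these, each user acts in each slot as either a sender or a listener. Senders ignore that slot's feedback, and two listeners never share a channel.

*Theorem 2:* Let $M\le K$. Consider a UE algorithm of duration $T$, which may use private randomness, shared randomness and idle slots. Suppose that for every $N\le M$, under uniform placement, each user errs with probability at most $\delta$ and suffers at most $c$ expected collisions, where $0<c\le T$. Then

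$$c\log\frac{eT}c\ge(1-\delta)\log M-1.\tag{7}$$

For a one-way algorithm, (7) holds with $c/2$ in place of $c$. Both statements also hold for users who start without a placement.

*Proof:* Draw $N$ uniformly from $\{1,\dots,M\}$ and fix one user. Let $Y\in\{0,1\}^T$ be its collision sequence. Let $R$ consist of its starting channel, if any, the random bits available to it, and the table of channel throughputs. Then $R$ is independent of $N$, and the user's output is a function of $(R,Y)$. Fano's inequality gives

$$(1-\delta)\log M-1\le I(N;R,Y)=I(N;Y\mid R)\le H(Y).$$

Put $p=T^{-1}\sum_t\Pr(Y_t=1)\le c/T$. By subadditivity of entropy and concavity of the binary entropy $H_2$,

$$H(Y)\le TH_2(p)\le Tp\log(e/p)\le c\log(eT/c).$$

In a one-way algorithm, each colliding listener can be paired with a different colliding sender. By symmetry, a user suffers at most $c/2$ expected collisions while listening. Apply the same argument with $Y$ recording only those collisions. ∎

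## IV. Trade-off and Analysis

*Corollary 1:* There is a constant $C$ such that, as $K\to\infty$, uniformly for $C\log K(\log\log K)^3\le T\le K$,

$$c^*(K,T)=(1+o(1))\frac{\log K}{\log(T/\log K)}+O(1).\tag{8}$$

Uniformly for $2^{\sqrt{\log K\log\log K}}\le T\le K$,

$$\left|c^*(K,T)-\frac{\log K}{\log T}\right|=O(1).\tag{9}$$

*Proof:* Choose $C\ge1$ so that the duration in Theorem 1 is at most $CB\log K$. Put $\tau=T/\log K$ and $B=\tau/C$. By (5) and (6),

$$c^*\le\log_BK+O(1+\log_B\log K).$$

Since $\tau\to\infty$, this gives the upper bound in (8). In the range of (9), we have $\log B=\log T-O(\log\log K)$. Hence $\log_B\log K=O(1)$ and

$$\log_BK-\log_TK=O\!\left(\frac{\log K\log\log K}{\log^2T}\right)=O(1).$$

Conversely, (7) gives $c\log(eT/c)\ge\log K-2$. With $x=(\log K)/c$, this reads $(1-2/\log K)x\le\log(e\tau x)$. Therefore $x\le(1+o(1))\log\tau$, which completes (8). The same inequality gives $\max\{c,1\}\ge(\log K-2)/\log(eT)$, which is $\log_TK-O(1)$ in the range of (9). ∎

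For one-way algorithms, Theorem 2 doubles the leading terms of both lower bounds. Whenever $c^*\to\infty$ in these ranges, they therefore need at least $(2-o(1))c^*$ collisions.

The table compares guarantees that hold for every placement, with $\varepsilon\in(0,1]$ fixed and $K$ large.

| UE routine | Slots | Collisions per user |
|---|---|---|
| Kumar *et al.* [1] | $K(K-1)$ | at least $N-1$ |
| SIC-MMAB [4] | $2K$ | $N-1$ |
| Theorem 1, $B=K^\varepsilon$ | $O(K^\varepsilon/\varepsilon)$ | at most $1/\varepsilon+O(\log(2/\varepsilon))$ |
| Theorem 1, $B=(\log\log K)^3$ | $O(\log K(\log\log K)^3)$ | $O(\log K/\log\log\log K)$ |

In [1], the UE phase contributes $NK(K-1)$ to both the regret bound and the collision bound. With $B=\sqrt K$, these contributions become $O(N\sqrt K)$ and $O(N)$.

When $N\le K/2$, (8) and (9) remain true if the users start without a placement and all slots and collisions are counted. For the lower bound, take $M=\lfloor K/2\rfloor$ in Theorem 2. For the upper bound, first run the random hopping of [1] for $\lceil6\log K\rceil$ slots. Each attempt to settle fails with probability at most $1/2$, so all users settle except with probability $K^{-5}$. A user makes at most one failed attempt in expectation, and each such attempt disturbs at most one settled user. This adds at most two expected collisions per user, and failure to settle adds at most $TK^{-5}$.

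## V. Conclusions and Future Directions

From a uniform placement, the collisions needed for exact counting match the entropy bound to first order for $C\log K(\log\log K)^3\le T\le K$, apart from an additive constant. In the range of (9), only the additive constant remains. These results are asymptotic, and the constants are too large to suggest a gain in small networks such as the eight-channel one simulated in [1].

Three questions remain open. Since $H(Y)\le T$, counting needs at least $\log K-2$ slots, and we have not determined the trade-off between that duration and the range of (8). We do not know whether the extra term in (5) for arbitrary placements is necessary. We also do not know whether the leading coefficient 1 can be attained when no three users may share a channel.

## References

[1] R. Kumar, S. J. Darak, M. K. Hanawal, A. K. Sharma, and R. K. Tripathi, "Distributed algorithm for learning to coordinate in infrastructure-less network," *IEEE Commun. Lett.*, 2019, doi: 10.1109/LCOMM.2018.2890226.

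[2] J. Rosenski, O. Shamir, and L. Szlak, "Multi-player bandits—A musical chairs approach," in *Proc. ICML*, 2016, pp. 155–163.

[3] H. Joshi, R. Kumar, A. Yadav, and S. J. Darak, "Distributed algorithm for dynamic spectrum access in infrastructure-less cognitive radio network," in *Proc. IEEE WCNC*, 2018.

[4] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[5] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, vol. 25, 2024.

[6] R. Zhang, R. Combes, and S. Yang, "Symmetry breaking over multiway channels," arXiv:2611.09466, 2026.

[7] Y.-J. Chang, T. Kopelowitz, S. Pettie, R. Wang, and W. Zhan, "Exponential separations in the energy complexity of leader election," arXiv:1609.08486.

[8] A. K. Dhulipala, C. Fragouli, and A. Orlitsky, "Silence-based communication," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

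[9] G. E. Blelloch, "Scans as primitive parallel operations," *IEEE Trans. Comput.*, vol. 38, no. 11, 1989.

[10] G. J. Pottie and A. R. Calderbank, "Channel coding strategies for cellular radio," *IEEE Trans. Veh. Technol.*, vol. 44, no. 4, 1995.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[12] J. B. Rosser and L. Schoenfeld, "Approximate formulas for some functions of prime numbers," *Illinois J. Math.*, vol. 6, pp. 64–94, 1962.
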